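# DIFFERENCE-OF-CONVEX REGRESSION WITH GAUSSIAN DESIGNS: PIECES, RESTRICTED OPTIMALITY, AND EXACT ERROR

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the statistical cost of an optimality guarantee in difference-of-convex (dc) learning. Ahn, Pang, and Xin showed that if the concave part of a sparsity function consists of smooth pieces whose curvature is dominated by that of the loss, then every directional stationary solution is a global minimizer on its own piece. We compute how accurate such solutions can be when the number of pieces is limited. The setting is ridge-regularized least squares with Gaussian design and noise, and a randomly placed $K$-sparse signal in $\mathbb R^m$ with finitely many amplitudes. We assume that $K\to\infty$, $K/m\to0$, the sample size is of order $K\log(m/K)$, the noise variance $\sigma^2$ is $O(K)$, and the growth modulus in the guarantee is not exponentially small. Consider all data-independent sparsity functions with $\binom mK^{r+o(1)}$ pieces, $r<1$, and all their solutions covered by the guarantee. Apart from one critical noiseless case, the least asymptotic squared error among them is the largest root of an explicit scalar equation. For $\pm1$ signals and a single piece, no such solution asymptotically improves on the zero vector when the sample size is a constant factor below $2(K+\sigma^2)\log(m/K)$. The proof rests on a large-deviation bound that holds for every strongly convex penalty with such a modulus.

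**Key words.** difference-of-convex programs, directional stationary points, sparse regression, lower bounds, large deviations

**AMS subject classifications.** 90C26, 62J07, 60F10

## 1. Introduction.

Nonconvex sparsity functions are used in regression because they promise smaller errors than the $\ell_1$-norm. Since algorithms return only stationary solutions, one also wants to know that these solutions minimize something. Ahn, Pang, and Xin [1] supplied such a theory for functions $P=g-\max_{1\le i\le I}h_i$, with $g$ convex and each $h_i$ convex and smooth. If the loss is sufficiently strongly convex, a directional stationary (d-stationary) solution minimizes the objective among all vectors that share a piece with it. For underdetermined regression, they obtain strong convexity by adding a ridge term.

The strength of this conclusion depends on $I$. For SCAD, MCP, and the other functions with $I=1$, it is global optimality. For the exact $K$-sparsity function of [1, 8], it is optimality on one of $2^K\binom mK$ pieces. The theory would be much improved by a sparsity function with few pieces and accurate solutions. We determine how far such an improvement can go in the Gaussian model $y=Ax+\sigma\xi$ with $n$ samples.

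Put $H=K\log(m/K)$, and suppose that $n/(2H)\to\theta$, $\sigma^2/K\to\nu$, and $(\log I)/H\to r<1$. Let $q$ be the limiting quantile function of the nonzero magnitudes in $x$. Under the assumptions of subsection 3.1, and unless $(\nu,\theta)=(0,1-r)$, the least asymptotic value of $\|w^*-x\|^2/K$ over solutions $w^*$ covered by the guarantee is the largest root $d_*$ of

$$d=T(d),\qquad T(d)\triangleq\int_0^{1-r}\min\Big\{q(t)^2,\ \frac{d+\nu}{\theta}\Big\}\,dt. \tag{1}$$

Theorem 3.6 is the lower bound. It holds even if an oracle that knows $x$ selects the solution. Theorem 4.1 gives a matching sparsity function. Equation (1) says that the pieces can remove the error on the $rK$ largest coefficients, while each remaining coefficient costs as much as it does under soft thresholding.

The closest earlier work is that of Celentano and Montanari [4], who bound from below the error of a single convex penalty when $n$ and $K$ are proportional to $m$. For $r=0$, (1) is a sparse limit of the known risk equations for the LASSO [3, 6]. For binary signals of sublinear sparsity, exhaustive search succeeds with $o(H)$ samples when $K/\sigma^2\to\infty$ [11]. Gamarnik and Zadik [7] proved that the LASSO fails below a small multiple of $K\log m$, and [2] gives low-degree lower bounds for detection. In other directions, [13] shows that $\ell_1$ is the best convex regularizer for criteria based on restricted isometry, and [16] constructs designs on which separable penalties have a bad local minimizer. None of these works determines the best error over exponentially many convex programs.

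Message passing and Gaussian comparison [3, 4, 12] describe the typical behavior of one convex program. Among $e^{rH}$ programs some behave atypically, so we need the correct exponent for the probability that an arbitrary program is accurate. We obtain it from a change of variables in the spirit of the Kac–Rice formula and of estimator augmentation [17]. An identity from [10] handles the expected Jacobian, and we discard atypical designs as in the conditional moment method of [11]. The key step compares the resulting density with one that does not depend on the recovered part of the support.

## 2. The dc program and its certified solutions.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. Given $A\in\mathbb R^{n\times m}$, $y\in\mathbb R^n$, positive scalars $\alpha,\gamma$, and a closed convex set $\mathcal W$, consider

$$\underset{w\in\mathcal W}{\text{minimize}}\ \ Z_\gamma(w)\triangleq\ell(w)+\gamma P(w),\qquad \ell(w)\triangleq\tfrac12\|Aw-y\|^2+\tfrac\alpha2\|w\|^2. \tag{2}$$

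A vector $w^*\in\mathcal W$ is d-stationary if $Z_\gamma'(w^*;w-w^*)\ge0$ for all $w\in\mathcal W$. If $n<m$ and $\mathcal W$ has an interior point, the modulus of strong convexity of $\ell$ on $\mathcal W$ is exactly $\alpha$.

In [1], $P=g-h$ and $h=\max_{i\le I}h_i$, where $g$ is convex and, on $\mathcal W$,

$$0\le h_i(w)-h_i(w')-\nabla h_i(w')^T(w-w')\le\Big(\frac{\mathrm{Lip}_{\nabla h}}2+\frac\beta{\|w'\|}\Big)\|w-w'\|^2, \tag{3}$$

with $0/0=0$. Call $\mathcal W_i=\{w\in\mathcal W: h_i(w)=h(w)\}$ a *cell*. The optimality conclusions of [1, Proposition 3.1 and Theorem 3.2] give

$$Z_\gamma(w)-Z_\gamma(w^*)\ge\tfrac\delta2\|w-w^*\|^2\qquad\forall\,w\in\mathcal W_i \tag{4}$$

for each cell containing $w^*$. Both are derived from the condition

$$\alpha-\gamma\big(\mathrm{Lip}_{\nabla h}+2\beta/\|w^*\|\big)\ge\delta. \tag{5}$$

To cover possible improvements of these results, we allow any real function $P$ and any sets $\mathcal W_1,\dots,\mathcal W_I\subseteq\mathcal W$ as cells. For $\delta>0$, we call $w^*$ *$\delta$-certified* if it lies in a cell $\mathcal W_i$ on which

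$$Z_\gamma(w)-Z_\gamma(w^*)\ge\tfrac12\|A(w-w^*)\|^2+\tfrac\delta2\|w-w^*\|^2. \tag{6}$$

Part (b) below shows that any theorem asserting (4) without a hypothesis on the data produces certified solutions.

**PROPOSITION 2.1.** *Let $\delta>0$.*

(a) *In the framework (3), every d-stationary solution satisfying (5) is $\delta$-certified.*

(b) *Let $P$ be directionally differentiable. If $w^*\in\mathcal W_i$ satisfies (4) for all data $(A,y)$ for which it is d-stationary, then it is $\delta$-certified for all such data.*

(c) *There are at most $I$ closed proper $\delta$-strongly convex functions $R_i$, not depending on $(A,y)$, such that every $\delta$-certified vector is one of the vectors $w(R_i)$, where*

$$w(R)\triangleq\operatorname*{argmin}_w\ \tfrac12\|Aw-y\|^2+R(w).$$

*Proof.* Put $R_0=\frac\alpha2\|\cdot\|^2+\gamma P$, $z=y-Aw^*$, and $p=A^Tz$. Then (6) is equivalent to

$$R_0(w)\ge R_0(w^*)+p^T(w-w^*)+\tfrac\delta2\|w-w^*\|^2\qquad\forall\,w\in\mathcal W_i. \tag{7}$$

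For (a), let $w^*\in\mathcal W_i$. Stationarity gives

$$(\alpha w^*-p)^T(w-w^*)+\gamma\big[g'(w^*;w-w^*)-\nabla h_i(w^*)^T(w-w^*)\big]\ge0.$$

Together with the convexity of $g$, (3), and (5), this yields (7).

For (b), replace the data by $(\lambda A,\ \lambda Aw^*+z/\lambda)$ with $\lambda>0$. The gradient of the loss at $w^*$ is unchanged, so $w^*$ remains d-stationary. For the new data, (4) is (7) with $\frac{\lambda^2}2\|A(w-w^*)\|^2$ added on the left. Let $\lambda\downarrow0$.

For (c), let $F_i=R_0-\frac\delta2\|\cdot\|^2$ on $\mathcal W_i$ and $F_i=+\infty$ elsewhere. Discard the cells that are empty or for which $F_i$ has no affine minorant. For the others, set $R_i=F_i^{**}+\frac\delta2\|\cdot\|^2$. By (7), $F_i$ has an affine minorant with slope $p-\delta w^*$ that is exact at $w^*$. The same then holds for $F_i^{**}$. Hence $p\in\partial R_i(w^*)$, which means $w^*=w(R_i)$. ∎

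## 3. A lower bound on the error.

### 3.1. The assumptions.

We consider a sequence of problems with the following properties.

**(A1)** $K\to\infty$ and $L\triangleq\log(m/K)\to\infty$. With $H=KL$, we have $n/(2H)\to\theta\in(0,\infty)$ and $\sigma^2/K\to\nu\in[0,\infty)$.

**(A2)** $y=Ax+\sigma\xi$, where the entries of $A$ and $\xi$ are independent standard Gaussians. Independently, $x$ is a uniformly random permutation of a deterministic vector with exactly $K$ nonzero entries. These entries lie in a fixed finite set $\mathcal Q\subset\mathbb R\setminus\{0\}$, and their empirical distribution converges.

**(B)** $P$, $\alpha$, $\gamma$, $\delta$, and the cells do not depend on $(A,\xi,x)$. Moreover, $I\le e^{(r+o(1))H}$ with $r\in[0,1)$, and $\delta\ge e^{-o(H)}$.

Let $q$ be the nondecreasing quantile function of the limiting magnitudes in (A2). We shall use

$$\log m=o(H),\qquad n=o(m),\qquad \binom mK\ge e^H,\qquad \binom mj\le e^{jL}\frac{K^j}{j!}\le e^{jL+K}. \tag{8}$$

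In particular, $\delta$ may be any inverse polynomial in $m$.

Put $\varepsilon=L^{-1/4}$. Let $\bar A=[\xi,A]$, with the noise as column $0$. Let $S$ be the support of $x$, $S^c=\{1,\dots,m\}\setminus S$, and $\bar S=S\cup\{0\}$. Subvectors are padded with zeros when convenient. Define the events

$$\mathcal T_1=\big\{\|n^{-1}\bar A_{\bar S}^T\bar A_{\bar S}-\mathrm{Id}\|\le\varepsilon\big\},\qquad\mathcal T=\mathcal T_1\cap\{\|\bar A\|\le m\}.$$

For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [5]. Since $\sqrt{K/n}=O(\varepsilon^2)$, we have $\mathbb P(\mathcal T)\to1$.

### 3.2. Outline of the main result.

Define $E(\mu)=\int_0^\mu q(t)^2dt$ and, for $d>0$,

$$\Psi(d)\triangleq\max\Big\{\mu+\theta\,\frac{d-E(\mu)}{d+\nu}\ :\ 0\le\mu\le1,\ E(\mu)\le d\Big\}.$$

We shall prove that, on $\mathcal T$, one convex program achieves squared error at most $dK$ for an expected number of supports that is at most $e^{(\Psi(d)+o(1))H}$. The term $\mu$ counts the positions of the $\mu K$ coefficients that the program misses. The other term bounds the information that it extracts about the rest. Since $\mathcal T$ does not depend on the program, a union bound over the pieces then applies.

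Fix $d>0$ and a closed proper $\delta$-strongly convex function $R$. Condition on the sequence of nonzero entries of $x$, read in order of increasing index. Then $S$ is uniform and determines $x$. Write $\mathbb P_S$ for the probability given $S$. Set

$$\rho^2=\sigma^2+dK+1,\qquad t=\sqrt n/\rho .$$

It is convenient to raise the noise to a deterministic level $\sigma'\in[\sigma,\rho]$ with $\sigma'\ge e^{-o(H)}$. Let $w=w(R)$ be the solution for the response $Ax+\sigma'\xi$, and put

$$\Delta=(\sigma',\,x-w)\in\mathbb R^{m+1},\qquad\mathcal E=\mathcal T\cap\{\rho^2-1\le\|\Delta\|^2\le\rho^2\}.$$

We first bound $\sum_S\mathbb P_S(\mathcal E)$. All error terms below are uniform in $R$, in the index sets, and in the variables of integration.

### 3.3. A change of variables.

The map $\Phi=\nabla R^*$, where $R^*$ is the convex conjugate, is monotone and $1/\delta$-Lipschitz. Its derivative exists almost everywhere and is symmetric positive semidefinite. The residual $z=\bar A\Delta$ satisfies $w=\Phi(A^Tz)$. Let $\phi$ denote the standard Gaussian density in any dimension, and let $\kappa_n=2\pi^{n/2}/\Gamma(n/2)$.

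**LEMMA 3.1.** *For large $m$,*

$$\mathbb P_S(\mathcal E)\le e^{-2H}+\frac{\kappa_n}{\sigma'}\int_{e^{-H}}^{m\rho}\!\int_{\mathbb R^m}\frac{s^{n-1}\,\phi(\bar v)}{(2\pi\|\Delta\|^2)^{(n-1)/2}}\ \mathbb E_G[J\,\mathbf 1_{\mathcal E}]\,dv\,ds. \tag{9}$$

*In the integrand:*

- *$w=\Phi(sv)$, $B=\nabla\Phi(sv)$, and $\Delta=(\sigma',x-w)$;*
- *$\bar v=(v_0,v)$, where $v_0$ is determined by $\bar v^T\Delta=s$;*
- *$\bar A$ has first row $\bar v^T$, and its other rows, forming a matrix $G$, are independent standard Gaussian vectors of the hyperplane $\Delta^\perp$;*
- *$J=\det(\mathrm{Id}+ABA^T)$.*

*Proof.* For fixed $A$, the response is the image of the residual under $z\mapsto z+A\Phi(A^Tz)$. This map is Lipschitz and strongly monotone, hence bijective. For $z\ne0$ the vector $A^Tz$ has a density, so for almost every $(A,z)$ the Jacobian is $J=\det(\mathrm{Id}+A\nabla\Phi(A^Tz)A^T)$. The area formula gives

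$$\mathbb P_S(\mathcal E)=\int_{\mathbb R^n}\mathbb E_A\big[(\sigma')^{-n}\phi(\xi)\,J\,\mathbf 1_{\mathcal E}\big]\,dz,\qquad\xi=\frac{z-A(x-w)}{\sigma'},\quad w=\Phi(A^Tz).$$

On $\mathcal E$ we have $\|z\|\le m\rho$ and $J\le(1+m^2/\delta)^n$. The region $\|z\|<e^{-H}$ therefore contributes at most $[2e^{-H}(1+m^2/\delta)/\sigma']^n\le e^{-2H}$.

By rotation invariance, the expectation depends only on $s=\|z\|$. Take $z=(s,0,\dots,0)$, and let $v^T$ be the first row of $A$. Then $w=\Phi(sv)$ and $\xi_1=v_0$. Each other row $A_i$ carries the weight $\phi(\xi_i)/\sigma'$, where $\xi_i=-A_i(x-w)/\sigma'$. This weight has mean $(2\pi\|\Delta\|^2)^{-1/2}$. Under the normalized weight, $(\xi_i,A_i)$ lies in $\Delta^\perp$ and has density proportional to $\exp(-\xi_i^2/2-\|A_i\|^2/2)$ there. Polar coordinates give (9). ∎

### 3.4. Three estimates.

The first estimate concerns the Jacobian. Let $e_k(X)$ be the sum of the principal minors of order $k$ of $X$, with $e_0=1$, and let $\mathcal D(X)=\sum_{k=0}^ne_k(X)$.

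**LEMMA 3.2.** *For every $\tau>0$,*

$$\mathbb E_G[J\,\mathbf 1_{\mathcal T}]\le e^{o(H)}\,n!\,e^\tau\tau^{-n}\,\mathcal D(\tau B)\,\mathbb P_G(\mathcal T_1).$$

*Proof.* Pad $B$ with a zero row and column of index $0$. Let $\Pi$ be the orthogonal projector onto $V=\mathbb R^{\bar S}+\operatorname{span}\Delta$. The matrices $G_1=G\Pi$ and $G_2=G(\mathrm{Id}-\Pi)$ are independent, and the rows of $G_2$ have covariance $\mathrm{Id}-\Pi$. Condition on $G_1$, which determines whether $\mathcal T_1$ holds. We may assume that $\mathcal T_1$ holds and that $\|\bar v\|,\|G_1\|\le m$. We have

$$\bar A^T\bar A\preceq(1+\varepsilon)(Y+G_2^TG_2),\qquad Y\triangleq\bar v\bar v^T+\varepsilon^{-1}G_1^TG_1.$$

The matrix $Y$ has rank at most $K+3$ and norm at most $2m^2/\varepsilon$. Its quadratic form is at most $2n/\varepsilon$ on unit vectors of $(\mathbb R^{\bar S}\oplus V^\perp)\cap\bar v^\perp$, a subspace of codimension at most two. Consequently,

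$$\det\big(\mathrm{Id}+Y/(\varepsilon n)\big)\le(1+2/\varepsilon^2)^{K+3}(1+2m^2/\varepsilon^2)^2=e^{o(H)}. \tag{10}$$

For $k\le n$ let $f_k(X)=e_k(B^{1/2}XB^{1/2})$, so that $J=\sum_{k\le n}f_k(\bar A^T\bar A)$. Each $f_k$ is homogeneous of degree $k$, monotone on positive semidefinite matrices, and affine along rank-one directions. By the Cauchy–Binet formula,

$$f_k\big(Y+\lambda(\mathrm{Id}-\Pi)\big)=\sum_{j\le k}c_j\lambda^j\qquad\text{with all }c_j\ge0 .$$

As in [10], adding the outer product of one row of $G_2$ and averaging acts on this polynomial as $1+\partial_\lambda$. Hence, for every $\lambda>0$,

$$\mathbb E f_k(Y+G_2^TG_2)=\sum_j\binom{n-1}{j}j!\,c_j\le\sum_j\frac{n!}{(n-j)!}\,c_j\le n!\,e^\lambda\lambda^{-n}f_k(Y+\lambda\,\mathrm{Id}),$$

where we used $\lambda^{n-j}/(n-j)!\le e^\lambda$. Since $f_k(X)=\operatorname{tr}(\wedge^kB\cdot\wedge^kX)$,

$$f_k(Y+\lambda\,\mathrm{Id})\le\lambda^k\det(\mathrm{Id}+Y/\lambda)\,e_k(B).$$

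Take $\lambda=\tau+\varepsilon n$, so that $\lambda^{k-n}\le\tau^{k-n}$. Sum over $k\le n$, use (10) and $(1+\varepsilon)^ne^{\varepsilon n}=e^{o(H)}$, and average over $G_1$. ∎

The second estimate exploits the near orthogonality of the columns in $\bar S$. Put

$$a=\bar v_{\bar S}/\sqrt n,\qquad u=\Delta_{\bar S}/\|\Delta\|.$$

If $\mathbb P_G(\mathcal T_1)>0$, then $\|a\|^2\le1+\varepsilon$.

**LEMMA 3.3.** *For every $\bar M\subseteq\bar S$,*

$$\exp\Big\{\frac n2\big(2a^Tu-\|u\|^2-\|a_{\bar M}\|^2\big)\Big\}\,\mathbb P_G(\mathcal T_1)\le\exp\Big\{\frac n2\big(1-\|u_{\bar M}\|^2\big)+o(H)\Big\}.$$

*Proof.* Assume $\mathbb P_G(\mathcal T_1)>0$. Write $F=\bar S\setminus\bar M$, $f=\|u_F\|^2$, $\bar f=\|u_{\bar M}\|^2$, $c=\|u\|$, and $\lambda=a^Tu$. Thus $c^2=f+\bar f\le1$. If $2\lambda\le1+f$, then $2\lambda-c^2\le1-\bar f$ and the claim follows.

Otherwise $\lambda>1/2$ and $\lambda^2\ge f$. The vector $p=(u_F-fu/c^2)/\lambda$ is orthogonal to $u$ and to $\Delta$. It satisfies $\|p\|\le2$ and $c^2\|p\|^2=f\bar f/\lambda^2\le\bar f$. The vectors $Gp$ and $Gu$ are independent, and the entries of $Gu$ have variance $c^2(1-c^2)$. Therefore

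$$\mathbb E_G\exp\big\{-(Gp)^TGu-\tfrac12c^2(1-c^2)\|Gp\|^2\big\}=1.$$

On $\mathcal T_1$ we have $(Gp)^TGu=-n\lambda\,a^Tp+O(\varepsilon n)$ and $\|Gp\|^2\le(1+\varepsilon)n\|p\|^2$. By Markov's inequality,

$$\mathbb P_G(\mathcal T_1)\le\exp\Big\{\frac n2\big(-2\lambda\,a^Tp+(1-c^2)\bar f\big)+O(\varepsilon n)\Big\}.$$

Also $\|a_{\bar M}\|^2\ge2a^Tu_{\bar M}-\bar f$, so $2\lambda-c^2-\|a_{\bar M}\|^2\le2a^Tu_F-f$. The logarithm of the left side of the claim, divided by $n/2$, is thus at most

$$\frac{2f\lambda}{c^2}-f+(1-c^2)\bar f+O(\varepsilon)\ \le\ f+\frac f{c^2}\,2c(1-c)+\frac{\bar f}{c^2}(1-c^2)+O(\varepsilon),$$

because $\lambda\le(1+\varepsilon)c$. Since $2c(1-c)\le1-c^2$, the last expression is at most $f+1-c^2+O(\varepsilon)=1-\bar f+O(\varepsilon)$. ∎

The third estimate allows us to sum over supports. Its right side does not depend on $S$.

**LEMMA 3.4.** *For each $s>0$ and $M\subseteq\{1,\dots,m\}$ there is a probability density $\pi_{s,M}$ on $\mathbb R^m$ with the following property. If $S\supseteq M$, $|S|=K$, $\|v_S\|^2\le2n$, and $w=\Phi(sv)$ satisfies $\|w\|\le\|x\|+\rho$, then*

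$$(2\pi)^{-m/2}\exp\big\{-\tfrac12\|v_{S\setminus M}\|^2-\tfrac12\|v_{S^c}+tw_{S^c}\|^2\big\}\,\mathcal D(stB)\le e^{o(H)}\,\pi_{s,M}(v). \tag{11}$$

*Proof.* Let $\chi$ be the centered Gaussian density with independent coordinates, of variance $\varepsilon^{-2}$ on $M$ and $1$ elsewhere. Let $D$ be a random diagonal matrix whose entries are independent and equal $\varepsilon$ with probability $\varepsilon$, and $1+\varepsilon$ otherwise. Then

$$\mathbb ED_j=1,\qquad\operatorname{Var}D_j\le\varepsilon,\qquad\mathbb E\log D_j\ge\varepsilon\log\varepsilon.$$

The map $v\mapsto v+tD\Phi(sv)$ is a Lipschitz bijection, since $v\mapsto D^{-1}v+t\Phi(sv)$ is strongly monotone. Hence

$$\pi_{s,M}(v)\triangleq\mathbb E_D\big[\chi(v+tDw)\det(\mathrm{Id}+stDB)\big]=\sum_{N\subseteq\{1,\dots,m\}}\det(stB_{NN})\ \mathbb E_D\Big[\chi(v+tDw)\prod_{j\in N}D_j\Big]$$

is a probability density, and every term of the sum is nonnegative.

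Keep only the terms with $|N|\le n$, and restrict to the event that $D_j=\varepsilon$ for all $j\in S$. This event has probability $\varepsilon^K=e^{-o(H)}$. Write $\mathbb E'$ for the expectation conditional on it. Then

$$\mathbb E'\log\prod_{j\in N}D_j\ge(K+\varepsilon n)\log\varepsilon=-o(H).$$

Since $t^2\|w\|^2=O(n)$, we also have

$$\begin{aligned}\mathbb E'\|(v+tDw)_{S^c}\|^2&\le\|v_{S^c}+tw_{S^c}\|^2+O(\varepsilon n),\\ \|(v+t\varepsilon w)_{S\setminus M}\|^2+\varepsilon^2\|(v+t\varepsilon w)_M\|^2&\le\|v_{S\setminus M}\|^2+O(\varepsilon n).\end{aligned}$$

The normalizing constant of $\chi$ is $(2\pi)^{-m/2}\varepsilon^{|M|}$. Applying Jensen's inequality $\mathbb E'X\ge\exp\mathbb E'\log X$ to each term proves (11). ∎

### 3.5. Summation over the supports.

**PROPOSITION 3.5.** *Assume (A1), (A2), and $\delta\ge e^{-o(H)}$, and fix $d>0$. Uniformly over deterministic closed proper $\delta$-strongly convex functions $R$,*

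$$\mathbb P\big(\mathcal T\cap\{\|w(R)-x\|^2\le dK\}\big)\le\exp\big\{-(1-\Psi(d)-o(1))H\big\}.$$

*Proof.* We begin at the noise level $\sigma'$. Consider a triple $(S,s,v)$ at which the integrand of (9) is nonzero. Set

$$M=\{j\in S:|w_j|\le\varepsilon\},\qquad\bar M=M\cup\{0\},\qquad\mu=|M|/K.$$

Apply Lemma 3.2 with $\tau=st$. Since $\|\Delta\|^2=\rho^2(1+O(1/K))$, Stirling's formula gives

$$\frac{\kappa_n\,s^{n-1}\,n!\,(st)^{-n}}{\sigma'\,(2\pi\|\Delta\|^2)^{(n-1)/2}}\le\frac{e^{-n/2+o(H)}}s.$$

Thus the integrand, including its prefactor, is at most

$$s^{-1}\,\phi(\bar v)\,e^{st-n/2+o(H)}\,\mathcal D(stB)\,\mathbb P_G(\mathcal T_1). \tag{12}$$

From $s=\bar v^T\Delta$ and $\rho^2-1\le\|\Delta\|^2\le\rho^2$ we obtain

$$st=n\,a^Tu-t\,v_{S^c}^Tw_{S^c}+o(H),\qquad n\ge n\|u\|^2+t^2\|w_{S^c}\|^2.$$

Substitution shows that (12) is at most $s^{-1}e^{o(H)}$ times the product of the left sides in Lemmas 3.3 and 3.4. It is therefore at most

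$$s^{-1}\exp\Big\{\frac n2\big(1-\|u_{\bar M}\|^2\big)+o(H)\Big\}\,\pi_{s,M}(v). \tag{13}$$

By the definition of $M$,

$$\|\Delta_{\bar M}\|^2\ge\sigma^2+\|x_M\|^2-O(\varepsilon K)\ge\big(\nu+E(\mu)-o(1)\big)K,$$

whereas $\|\Delta\|^2=(\nu+d+o(1))K$. It follows that

$$E(\mu)\le d+o(1),\qquad\frac n2\big(1-\|u_{\bar M}\|^2\big)\le\Big(\theta\,\frac{d-E(\mu)}{d+\nu}+o(1)\Big)H. \tag{14}$$

Now sum over $S$. The pair $(s,v)$ determines $w$, and $w$ has $O(K/\varepsilon^2)=o(H)$ entries of magnitude greater than $\varepsilon$. The set $S\setminus M$ is contained in their index set. Hence at most $e^{o(H)}$ supports correspond to a given triple $(s,v,M)$. Each $\pi_{s,M}$ integrates to one, and the integral of $ds/s$ is $O(H)$. By (8), there are at most $e^{\mu H+K}$ sets $M$ of size $\mu K$. Since $E$ is continuous and strictly increasing, (13) and (14) give

$$\mathbb P(\mathcal E)=\binom mK^{-1}\sum_S\mathbb P_S(\mathcal E)\le\exp\big\{-(1-\Psi(d)-o(1))H\big\}. \tag{15}$$

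It remains to return to the noise level $\sigma$. If $w,w'$ are the solutions for responses $y,y'$, strong monotonicity gives

$$\delta\|w-w'\|^2\le(y-y')^TA(w-w')-\|A(w-w')\|^2\le\tfrac14\|y-y'\|^2.$$

Thus, on $\mathcal T$, $\|\Delta\|$ is a $(1+m/\sqrt\delta)$-Lipschitz function of $\sigma'$. Consider the grid

$$\sigma'=\sigma+j\eta,\quad j\ge1,\qquad\eta=\big[2\rho(1+m/\sqrt\delta)\big]^{-1}\ge e^{-o(H)}.$$

On the event in the proposition, $\|\Delta\|^2\le\rho^2-1$ at level $\sigma$. Since $\|\Delta\|\ge\sigma'$, there is a first grid point at which $\|\Delta\|^2\ge\rho^2-1$. At that point,

$$\sigma'\le\|\Delta\|\le\sqrt{\rho^2-1}+1/(2\rho)\le\rho,$$

so $\mathcal E$ occurs. There are $e^{o(H)}$ grid points in $[\sigma,\rho]$, and (15) holds uniformly over them. ∎

We can now state the main result.

**THEOREM 3.6.** *Assume (A1), (A2), (B), and $(\nu,\theta)\ne(0,1-r)$. Let $d_*$ be the largest root of (1), and let $0<d<d_*$. With probability tending to one, every $\delta$-certified vector $w^*$ of (2) satisfies*

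$$\|w^*-x\|^2>dK.$$

*In the framework (3), this includes every d-stationary solution satisfying (5).*

*Proof.* The function $T$ is continuous, concave, and bounded, with $T(0)\ge0$, so $d_*$ exists. We claim that $T(d)>d$. Otherwise concavity forces $T$ to be the identity on $[0,d_*]$. Then $T(0)=0$ gives $\nu=0$, and the slope at zero gives $\theta=1-r$. This case is excluded.

Put $b^2=(d+\nu)/\theta$. If $E(\mu)\le d$, then $\mu<1-r$, because $d<T(d)\le E(1-r)$. Hence $T(d)\le E(\mu)+(1-r-\mu)b^2$, which yields

$$\Psi(d)\le1-r-\frac{T(d)-d}{b^2}<1-r.$$

By Propositions 2.1(c) and 3.5, the probability that the conclusion fails is at most

$$\mathbb P(\mathcal T^c)+\exp\{(r-1+\Psi(d)+o(1))H\}\to0.\qquad∎$$

*Remark.* The theorem is unchanged if $(P,\alpha,\gamma)$ is selected, by any rule, from a fixed list of $e^{o(H)}$ candidates satisfying (B) uniformly. This only multiplies the number of convex programs by $e^{o(H)}$.

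## 4. A sparsity function attaining the bound.

The $k$-sparsity function of [1] sums $|w_j|$ and deletes the $k$ largest terms. We modify it by adding kinks that hold the deleted coordinates at values in $\mathcal Q$. The analysis combines the use of a partly known support [14] with an approximate form of the witness method of [15].

Fix $d>d_*$, so that $T(d)<d$. Set

$$k=\lfloor rK\rfloor,\qquad b=\sqrt{(d+\nu)/\theta},\qquad\gamma=bn,\qquad\alpha=n\sqrt\varepsilon,\qquad\mathcal W=\mathbb R^m.$$

Let $c=(|x_{[k+1]}|-b)_+$, where $|x_{[k+1]}|$ is the $(k+1)$st largest magnitude in $x$. By (A2), $c$ is deterministic. Put $\mathcal Q_c=\{p\in\mathcal Q:|p|>c\}$ and $\mathcal C=\{c\}\cup\{|p|:p\in\mathcal Q_c\}$, and define

$$\psi(\omega)=|\omega|+2m^4\sum_{c'\in\mathcal C}(|\omega|-c')_+,\qquad\omega\in\mathbb R.$$

For $p\in\mathcal Q_c$, let $l_p$ be the affine function that agrees with $\psi$ at $p$ and whose slope is the midpoint of $\partial\psi(p)$. Then $\psi(\omega)-l_p(\omega)\ge m^4|\omega-p|$. Finally, let

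$$P(w)=g(w)-\max_\zeta h_\zeta(w),\qquad g(w)=\sum_{j=1}^m\psi(w_j),\qquad h_\zeta(w)=\sum_{j:\,\zeta_j\ne0}l_{\zeta_j}(w_j), \tag{16}$$

where $\zeta$ ranges over the vectors with exactly $k$ nonzero entries, all in $\mathcal Q_c$. The pieces are affine, and there are at most $|\mathcal Q|^k\binom mk\le e^{rH+O(K)}$ of them. Thus (3) holds with $\mathrm{Lip}_{\nabla h}=\beta=0$, and (5) and (B) hold with $\delta=\alpha$.

**THEOREM 4.1.** *Assume (A1) and (A2), and let $r\in[0,1)$ and $d>d_*$. With the choices above and with probability tending to one, problem (2) has an $\alpha$-certified local minimizer $w^*$ with $\|w^*-x\|^2\le dK$.*

*Proof.* Work on $\mathcal T$. Let $U$ index $k$ largest magnitudes of $x$, and put $F=S\setminus U$. Let $w^*$ minimize the strongly convex function $\ell+\gamma(g-h_{x_U})$. Consider the box

$$\mathcal B=\{w:\ w_U=x_U,\ |w_j|\le c\ \text{ for }j\notin U\}.$$

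For large $m$ we have $\gamma\ge1$ and $\|\nabla\ell\|\le m^3$ on $\mathcal B$. Replacing a vector $w$ by its projection $w'$ onto $\mathcal B$ decreases $g-h_{x_U}$ by at least $m^4\|w-w'\|_1$. By convexity, it increases $\ell$ by at most $m^3\|w-w'\|_1$. Hence $w^*\in\mathcal B$.

For every piece $\zeta$,

$$h_\zeta(w^*)\le\sum_{j:\,\zeta_j\ne0}\psi(w^*_j)\le\sum_{j\in U}\psi(w_j^*)=h_{x_U}(w^*),$$

and equality throughout forces $\zeta=x_U$. So only one piece is active at $w^*$, and $w^*$ is a local minimizer of $Z_\gamma$. By Proposition 2.1(a), it is $\alpha$-certified.

To estimate the error, note that $w^*$ minimizes $f(w)=\ell(w)+\gamma\sum_{j\notin U}|w_j|$ over $\mathcal B$. Define $\hat w\in\mathcal B$ by $\hat w_U=x_U$ and

$$\hat w_j=\operatorname{sign}(x_j)\,\frac{(|x_j|-b)_+}{1+\alpha/n},\qquad j\notin U.$$

Then $\|\hat w-x\|^2=(T(d)+o(1))K$, and $n(x_j-\hat w_j)\in\alpha\hat w_j+\gamma\,\partial|\hat w_j|$ for $j\in F$. The residual $z=y-A\hat w$ depends only on $x$ and $\bar A_{\bar S}$. On $\mathcal T_1$ it satisfies

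$$\|A_F^Tz-n(x-\hat w)_F\|=O(\varepsilon n\sqrt K),\qquad\|z\|^2=(T(d)+\nu+o(1))\,nK.$$

Because $T(d)<d$, we get $\gamma^2/\|z\|^2\ge2L$ for large $m$. A standard Gaussian variable $N$ satisfies $\mathbb E(|N|-\tau)_+^2\le e^{-\tau^2/2}$ for $\tau\ge0$. Conditionally on $x$ and $\bar A_{\bar S}$, therefore,

$$\mathbb E\sum_{j\in S^c}\big(|(A^Tz)_j|-\gamma\big)_+^2\le me^{-L}\|z\|^2=O(nK^2)=O(\varepsilon^4n^2K).$$

With probability tending to one, $f$, as a function of the coordinates outside $U$, thus has a subgradient of norm $O(\varepsilon n\sqrt K)$ at $\hat w$. Strong convexity and $f(w^*)\le f(\hat w)$ give $\|w^*-\hat w\|=O(\varepsilon n\sqrt K/\alpha)=o(\sqrt K)$. Since $T(d)<d$, the theorem follows. ∎

## 5. Consequences for exact and surrogate sparsity functions.

Table 1 lists the solutions to which Theorem 3.6 applies for the functions of [1].

**TABLE 1.** *Specializations of the lower bound, for $\delta\ge e^{-o(H)}$.*

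| Sparsity function | Exponent $r$ | d-stationary solutions covered |
|---|---|---|
| Any convex function | $0$ | all, if $\alpha\ge\delta$ |
| SCAD, MCP, transformed $\ell_1$, logarithmic | $0$ | all, if $\gamma\,\mathrm{Lip}_{\nabla h}\le\alpha-\delta$ |
| $\ell_1-\ell_2$ | $0$ | those with $(\alpha-\delta)\Vert w^*\Vert\ge2\gamma$ |
| $k$-sparsity function, $\lim k/K<1$ | $\lim k/K$ | all, if $\alpha\ge\delta$ |

### 5.1. Signals with entries $\pm1$.

Here $q\equiv1$, and (1) gives

$$d_*=\begin{cases}1-r&\text{if }\theta\le1-r+\nu,\\[4pt]\dfrac{(1-r)\,\nu}{\theta-(1-r)}&\text{if }\theta>1-r+\nu.\end{cases}$$

The value $1-r$ requires no data: it is attained by the best member of the list of all sign vectors with $\lfloor rK\rfloor$ nonzero entries. Thus, when $\theta<1-r+\nu$, the samples do not improve the optimal certified error to leading order. The case $r=0$ includes unrestricted global optimality and deserves a separate statement.

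**COROLLARY 5.1.** *Assume (A1), (A2) with $\mathcal Q\subseteq\{\pm1\}$, and (B) with $r=0$. If $\theta<1+\nu$, then for each $\eta>0$, with probability tending to one, every $\delta$-certified vector satisfies $\|w^*-x\|^2\ge(1-\eta)\|x\|^2$.* ∎

Conversely, for these signals and $0<d\le1$, Proposition 3.5 shows that reaching relative squared error $d$ with nonvanishing probability requires

$$r\ge1-\max\Big\{d,\ \frac{\theta d}{d+\nu}\Big\}.$$

The right side tends to one as $d\downarrow0$ whenever $\nu>0$. In the presence of such noise, consistency of certified solutions therefore requires $\binom mK^{1-o(1)}$ pieces. This is the exponential order of the number of pieces of the exact $K$-sparsity function.

### 5.2. Scope of the results.

The lower bound says nothing about functions with $r\ge1$, such as the capped $\ell_1$-function or the $K$-sparsity function itself. It does not cover $\delta=0$, other losses, or penalties built from the data. Nor does it cover analyses such as [9], in which restricted curvature of the design offsets the concavity of the penalty. Theorem 4.1 shows that an accurate certified solution exists. For $r>0$ it does not say how to find that solution, or that it is a global minimizer.

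## 6. Concluding remarks.

For sparse Gaussian regression under (A1), (A2), and (B), and away from the critical noiseless case, equation (1) gives the exact tradeoff between the number of pieces and the accuracy of solutions with restricted global optimality. By Proposition 2.1(b), no new sparsity function or sharper argument can improve this tradeoff, as long as the growth inequality (4) is asserted without a hypothesis on the data.

Three questions remain: the behavior at the critical point $(\nu,\theta)=(0,1-r)$, the analogue of (1) when $K$ is proportional to $m$, and the least error of the global minimizer of (2) for a given number of pieces.

## REFERENCES

[1] M. Ahn, J.-S. Pang, and J. Xin, *Difference-of-convex learning: Directional stationarity, optimality, and sparsity*, SIAM J. Optim., 27 (2017), pp. 1637–1665.

[2] A.S. Bandeira, A. El Alaoui, S.B. Hopkins, T. Schramm, A.S. Wein, and I. Zadik, *The Franz–Parisi Criterion and Computational Trade-offs in High Dimensional Statistics*, arXiv:2205.09727, 2022.

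[3] M. Bayati and A. Montanari, *The LASSO risk for Gaussian matrices*, IEEE Trans. Inform. Theory, 58 (2012), pp. 1997–2017.

[4] M. Celentano and A. Montanari, *Fundamental barriers to high-dimensional regression with convex penalties*, Ann. Statist., 50 (2022), pp. 170–196.

[5] K.R. Davidson and S.J. Szarek, *Local operator theory, random matrices and Banach spaces*, in Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, Amsterdam, 2001, pp. 317–366.

[6] D.L. Donoho, A. Maleki, and A. Montanari, *The noise-sensitivity phase transition in compressed sensing*, IEEE Trans. Inform. Theory, 57 (2011), pp. 6920–6941.

[7] D. Gamarnik and I. Zadik, *Sparse High-Dimensional Linear Regression. Algorithmic Barriers and a Local Search Algorithm*, arXiv:1711.04952, 2017.

[8] J. Gotoh, A. Takeda, and K. Tono, *DC formulations and algorithms for sparse optimization problems*, Math. Program., 169 (2018), pp. 141–176.

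[9] P.-L. Loh and M.J. Wainwright, *Support recovery without incoherence: A case for nonconvex regularization*, Ann. Statist., 45 (2017), pp. 2455–2482.

[10] A.W. Marcus, D.A. Spielman, and N. Srivastava, *Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem*, Ann. of Math., 182 (2015), pp. 327–350.

[11] G. Reeves, J. Xu, and I. Zadik, *The all-or-nothing phenomenon in sparse linear regression*, in Proceedings of the 32nd Conference on Learning Theory, 2019.

[12] C. Thrampoulidis, S. Oymak, and B. Hassibi, *Regularized linear regression: A precise analysis of the estimation error*, in Proceedings of the 28th Conference on Learning Theory, 2015.

[13] Y. Traonmilin, R. Gribonval, and S. Vaiter, *A Theory of Optimal Convex Regularization for Low-Dimensional Recovery*, arXiv:2112.03540, 2021.

[14] N. Vaswani and W. Lu, *Modified-CS: Modifying compressive sensing for problems with partially known support*, IEEE Trans. Signal Process., 58 (2010), pp. 4595–4607.

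[15] M.J. Wainwright, *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)*, IEEE Trans. Inform. Theory, 55 (2009), pp. 2183–2202.

[16] Y. Zhang, M.J. Wainwright, and M.I. Jordan, *Optimal Prediction for Sparse Linear Models? Lower Bounds for Coordinate-Separable M-Estimators*, arXiv:1503.03188, 2015.

[17] Q. Zhou, *Monte Carlo simulation for Lasso-type problems by estimator augmentation*, J. Amer. Statist. Assoc., 109 (2014), pp. 1495–1516.
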